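# Truth-Revealing Equilibria in Participatory Budgeting

Claude

*Autonomous unpublished manuscript*

## Abstract

In epistemic Participatory Budgeting (PB), agents with a common utility function receive noisy signals about the quality of each project. If they report these signals and costs are arbitrary, no rule guarantees more than half of the optimal utility. We ask what they can achieve by voting strategically, and find that the answer depends on the number of quality levels. Suppose that signals are binary and that higher quality makes a positive signal more likely. With at most three levels, six common rules have equilibria that elect an optimal set with probability converging to 1, whatever the costs. With four levels, there is a four-project environment in which no strategy profile achieves this under any of them. More generally, for totally positive signals with $s$ values, the six rules can handle $2s-1$ levels. For greedy approval voting with cost-proportional utility, this bound is tight for every such information structure. Proportional Approval Voting and the Method of Equal Shares without completion can fail with only two levels.

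## 1 Introduction

Participatory budgeting (PB) lets residents vote on which public projects to fund. They vote before anyone knows how well the projects will work, so one task of the election is to pool their information.

Han et al. [2026] introduced a model of this task, in which each project has a hidden quality and each agent has a noisy impression of it. They study *informative voting*, where agents approve the projects that look good to them. For unit costs, and when better projects tend to look better, common rules then find an optimal set. For general costs, no rule guarantees more than half of the optimum. They also show that informative voting is rarely an equilibrium, even for two projects. This leaves open what happens in the equilibria that do exist.

**Example 1.** A town can afford either a pool or three playgrounds. A project is poor, fair or good. It then yields utility 0, 1 or 2, and makes a positive impression with probability 0.3, 0.5 or 0.7. If the pool is good and the playgrounds are fair, informative approval voting elects the pool, although the playgrounds together are worth more. A resident who understands this may let her impressions of the playgrounds affect her vote on the pool. Can such residents, without communicating, elect the right projects at every combination of qualities?

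The task is demanding. Each agent sees one bit per project, and greedy approval voting only sorts the projects by their counts. The agents need this order to solve a knapsack problem whose values none of them knows.

<p align="center"><b>When can strategic voters make a common PB rule elect the optimal projects?</b></p>

### 1.1 Our Contribution

We study the eight rules considered by Han et al. [2026]. We allow signals with $s\ge2$ values and assume throughout that they are totally positive. For binary signals, this only says that raising a project's quality makes a positive signal about it more likely.

**Truth-revealing equilibria (Section 4).** With at most $2s-1$ quality levels, six of the rules have Bayes–Nash equilibria that elect an optimal set with probability converging to 1, at every quality vector and for all costs (Theorem 1). This covers the environments behind the bound of $\frac12$ for informative voting.

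**Limits of strategic voting (Section 5).** With $2s$ levels, every information structure admits nearly equal costs for which greedy approval voting fails under all strategy profiles (Theorem 2). This holds for cost-proportional utility, and for normal utility as well when $s=2$. With binary signals and four levels, one environment with four projects and cost-proportional utility defeats all eight rules (Theorem 3). The two rules missing from Theorem 1 can fail with two levels (Theorem 4). For binary signals, we thus determine for each rule how many levels it can always handle.

**Approximation (Section 6).** For any number of levels and any costs, the six rules have equilibria that asymptotically obtain a quarter of the optimum, in expectation over the prior (Theorem 5).

### 1.2 Related Work and Discussion

**Epistemic participatory budgeting.** Goel et al. [2019] and Rey and Endriss [2025] ask which PB rules are maximum likelihood estimators. Our model and performance measure come from Han et al. [2026]. Their impossibility theorem rests on the fact that the rule does not know the information structure. The agents do know it, and Theorem 1 shows how they can put this knowledge into their ballots.

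**Strategic behavior in epistemic social choice.** Austen-Smith and Banks [1996] showed that informative voting need not be an equilibrium. Equilibria may aggregate information nonetheless [Feddersen and Pesendorfer, 1997]. McLennan [1998] observed that, under common interests, an optimal strategy profile is an equilibrium. Ahn and Oliveros [2016] compare the best equilibria of single-winner approval voting and other scoring rules. We use McLennan's observation, so our work lies in deciding which outcomes strategies can achieve.

**Feasibility of information aggregation.** The closest work is that of Barelli et al. [2022], who characterize feasibility for single-winner scoring rules by a linear condition on signal distributions. Such conditions hold when the distributions of all states are linearly independent. In our model, independence holds only up to $s$ levels, and that range of Theorem 1 could be obtained by the known argument. With $m$ projects and $2s-1$ levels, there are $(2s-1)^m$ states but only $s^m$ signal vectors. Our Theorems 2 and 3 use the same kind of convexity obstruction as their work. What is new is that it can be avoided up to $2s-1$ levels and always arises at $2s$.

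Chierichetti and Kleinberg [2012] show that plurality can identify any number of states from binary signals when each state has its own candidate. In PB, $m$ candidates must serve exponentially many outcomes. We borrow their division into low and high variance to handle asymmetric profiles. Clearing positive denominators, which we do in Theorem 1, is a device familiar from Beigel et al. [1995].

## 2 Preliminaries

There are $n$ agents and a set $\mathcal A$ of $m$ alternatives, with costs $c_j>0$ and a budget $B\ge\max_jc_j$. A set is *feasible* if its total cost is at most $B$. The costs are *$\alpha$-bounded* if $\max_jc_j\le\alpha\min_jc_j$. Agent $i$ submits a ballot $A_i\subseteq\mathcal A$, and $n_j$ is the number of approvals of $j$. The *greedy scan* of an order visits the alternatives in that order and selects each one that still fits in the budget.

**AV** and **AV/cost** scan by decreasing $n_j$ and $n_j/c_j$, respectively.

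**Greedy Cover** repeatedly selects, among the alternatives that fit, one approved by the most agents who approve no selected alternative.

**Phragmén** gives agents money at equal rates. Among the alternatives that fit, it selects the first whose approvers can pay for it, charges them, and continues. Unapproved alternatives come last.

**Method of Equal Shares (MES)** [Peters et al., 2021] gives each agent $B/n$. Among the alternatives that their approvers can afford, it repeatedly buys one that minimizes the largest individual payment. **MES+$r$** then spends the remaining budget using rule $r$.

**Proportional Approval Voting (PAV)** selects a feasible $W$ maximizing $\sum_iH(|A_i\cap W|)$, where $H(t)=1+\frac12+\dots+\frac1t$.

Ties follow a fixed order on alternatives, or on sets in the case of PAV. We write
$$\mathcal R=\{\text{AV},\ \text{AV/cost},\ \text{Greedy Cover},\ \text{Phragmén},\ \text{MES+AV},\ \text{MES+Phragmén}\}.$$

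## 3 An Epistemic Model with Strategic Agents

Each alternative has a quality $L_j\in\{0,\dots,K-1\}$, where $K\ge2$ is the number of *levels*. The qualities are drawn independently from priors with full support. At the quality vector $\mathbf L$, every agent has utility $v(W,\mathbf L)=\sum_{j\in W}v_j(L_j)$. *Normal utility* $v^N$ has $v_j(\ell)=\ell$, and *cost-proportional utility* $v^C$ has $v_j(\ell)=c_j\ell$. Let $\mathrm{OPT}(\mathbf L)$ be the largest utility of a feasible set.

Each agent receives a signal $S_j\in\{0,\dots,s-1\}$ about each alternative. Given $\mathbf L$, all signals are independent, and $S_j$ has distribution $\mathbf Q_j^{L_j}$. An agent's signal vector $\mathbf S$ thus has distribution $\mathbf Q^{\mathbf L}=\bigotimes_j\mathbf Q_j^{L_j}$. The *information structure* $\mathbf Q_j$ is the $K\times s$ matrix with rows $\mathbf Q_j^\ell$.

**Definition 1.** An information structure is *totally positive* if all its square submatrices have positive determinant.

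For $s=2$, let $q_j^\ell$ be the probability of signal 1. Total positivity then says that $0<q_j^0<\dots<q_j^{K-1}<1$. This is weaker than the *quality dominance* of Han et al. [2026], which also requires $q_j^\ell>q_{j'}^{\ell'}$ for all $j,j'$ and $\ell>\ell'$. For larger $s$, an example is the number of positive impressions among $s-1$ independent binary ones.

An *environment* consists of all these data except $n$, and is common knowledge. **All environments in this paper have totally positive information structures.**

A *strategy* maps signal vectors to distributions over ballots, and agents randomize independently. A profile is *pure* if nobody randomizes, and *symmetric* if everybody uses the same strategy. It is a *Bayes–Nash equilibrium* (BNE) if no agent, at any signal vector, gains in expectation by changing her ballot. The *performance* of a profile $\Sigma$ under a rule $r$ is
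$$\mathcal P(r,\Sigma)=\min_{\mathbf L:\ \mathrm{OPT}(\mathbf L)>0}\frac{\mathbb E[v(r(A_1,\dots,A_n),\mathbf L)\mid\mathbf L]}{\mathrm{OPT}(\mathbf L)}.$$

**Definition 2.** An environment *defeats* $r$ if there is an $\varepsilon>0$ such that $\mathcal P(r,\Sigma)\le1-\varepsilon$ for every $n$ and every profile $\Sigma$, whether or not it is a BNE.

If $r$ is not defeated, then along some sequence of profiles it elects an optimal set with probability converging to 1 at every $\mathbf L$. We call such a sequence *revealing*. Asymptotic constants may depend on the environment.

## 4 Truth-Revealing Equilibria

**Theorem 1.** *Consider an environment with $K\le2s-1$ levels, arbitrary costs and either utility function, and let $r\in\mathcal R$. For every $n$, there are a pure BNE and a symmetric BNE in which, at every $\mathbf L$, the outcome is optimal with probability $1-e^{-\Omega(n)}$. In particular, their performance converges to 1.*

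The proof uses three lemmas, proved in Appendix A. The first reduces the problem to finding one good strategy.

**Lemma 1** (McLennan, 1998). *For every anonymous rule, every $n$ and every strategy $\sigma$, there are a pure BNE and a symmetric BNE whose ex-ante expected utility is at least that of $(\sigma,\dots,\sigma)$.*

The second lets the agents sort the alternatives by any scores that a single agent can estimate without bias. For a function $F$ of the signal vector, write $\bar F(\mathbf L)=\mathbb E[F(\mathbf S)\mid\mathbf L]$. For a function $g$ of one signal, define $\bar g(\ell)$ likewise.

**Lemma 2.** *Let $(F_j)_{j\in\mathcal A}$ be real functions of the signal vector, and let $r\in\mathcal R$. There is a strategy with the following property. If all agents use it, then at every $\mathbf L$, with probability $1-e^{-\Omega(n)}$, the outcome is the greedy scan of an order in which $j$ precedes $j'$ whenever $\bar F_j(\mathbf L)>\bar F_{j'}(\mathbf L)$.*

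The difficulty is that few scores have unbiased estimators. With binary signals, $\bar g(\ell)$ is an affine function of $q^\ell$, so it can be prescribed at only two levels. A *ratio* of two affine functions has a third degree of freedom. The next lemma exploits this for all $s$ while keeping the denominator positive.

**Lemma 3.** *Fix a totally positive information structure with $K\le2s-1$, and reals $u(0)<\dots<u(K-1)$. There is a $C\ge1$ such that, for all sufficiently large $\beta$, some functions $g,h$ of the signal satisfy*
$$\bar g(\ell)>0\quad\text{and}\quad C^{-1}e^{\beta u(\ell)}\le\frac{\bar h(\ell)}{\bar g(\ell)}\le Ce^{\beta u(\ell)}\qquad\text{for all }\ell.$$

*Proof of Theorem 1.* We give each feasible set a weight exponential in its utility, and score each alternative by the total weight of the sets containing it.

**Breaking ties.** Number the alternatives $1,\dots,m$. Let $\eta>0$ be smaller than every nonzero difference $|v(W,\mathbf L)-v(W',\mathbf L)|$. Put $u_j(\ell)=v_j(\ell)+\eta2^{-j}$ and $u(W,\mathbf L)=\sum_{j\in W}u_j(L_j)$. At each $\mathbf L$, the function $u$ has a unique feasible maximizer $W^*=W^*(\mathbf L)$, which also maximizes $v$. Since $u_j>0$, no alternative can be added to $W^*$. Let $\gamma>0$ be the smallest margin in $u$ between $W^*(\mathbf L)$ and another feasible set, over all $\mathbf L$.

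**Scores.** Apply Lemma 3 to each pair $(\mathbf Q_j,u_j)$, with a common $C$ and a common $\beta$ satisfying $e^{\beta\gamma}>2^mC^{2m}$. For feasible $W$, define
$$G_W(\mathbf S)=\prod_{j\in W}h_j(S_j)\prod_{j\notin W}g_j(S_j),\qquad F_j=\sum_{\text{feasible }W\ni j}G_W .$$
By independence of the signals,
$$\bar G_W(\mathbf L)=D(\mathbf L)\prod_{j\in W}\frac{\bar h_j(L_j)}{\bar g_j(L_j)},\qquad\text{where } D(\mathbf L)=\prod_{j\in\mathcal A}\bar g_j(L_j)>0 .$$
Hence $\bar G_W(\mathbf L)$ is positive and within a factor $C^m$ of $D(\mathbf L)e^{\beta u(W,\mathbf L)}$. The factor $D(\mathbf L)$ is common to all sets. By the choice of $\beta$, for $j\in W^*$ and $j'\notin W^*$,
$$\bar F_j(\mathbf L)\ge\bar G_{W^*}(\mathbf L)>\sum_{W\ne W^*}\bar G_W(\mathbf L)\ge\bar F_{j'}(\mathbf L).$$
A greedy scan that begins with $W^*$ returns $W^*$. So the strategy of Lemma 2 elects $W^*$ with probability $1-e^{-\Omega(n)}$.

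**Equilibrium.** Lemma 1 gives equilibria whose ex-ante loss against $\mathrm{OPT}$ is $e^{-\Omega(n)}$. Every $\mathbf L$ has positive prior probability, and every suboptimal outcome loses at least $\eta$. The error probability is therefore $e^{-\Omega(n)}$ at every $\mathbf L$. ∎

## 5 Limits of Strategic Voting

An observer who knows the environment and sees all signals can learn $\mathbf L$ for any $K$. A rule that compares vote counts is more limited, because expected counts are linear in $\mathbf Q^{\mathbf L}$.

**Definition 3.** Two sets $\mathcal M,\mathcal M'$ of quality vectors are *confounded* if the convex hulls of $\{\mathbf Q^{\mathbf L}:\mathbf L\in\mathcal M\}$ and $\{\mathbf Q^{\mathbf L}:\mathbf L\in\mathcal M'\}$ intersect. A *linear event* has the form $\sum_i\psi(A_i)\ge0$ or $\sum_i\psi(A_i)>0$, for a fixed real function $\psi$ of the ballot.

Confounded sets remain confounded if we add alternatives with fixed qualities.

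**Lemma 4.** *Fix an environment, a sequence of profiles, a linear event $E$, and confounded sets $\mathcal M,\mathcal M'$. If $\Pr[E\mid\mathbf L]\to1$ for all $\mathbf L\in\mathcal M$, then $\max_{\mathbf L\in\mathcal M'}\Pr[E\mid\mathbf L]\to1$.*

The profiles may be asymmetric and may have any numbers of agents. The proof is in Appendix B.

### 5.1 One More Level: Failure for Every Information Structure

**Theorem 2.** *Let $\mathbf Q$ be any totally positive information structure with $K\ge2s$ levels, and let $\alpha>1$. There is an environment with $\alpha$-bounded costs and utility $v^C$, in which every alternative has information structure $\mathbf Q$, that defeats AV and AV/cost. If $s=2$, the same holds for $v^N$.*

For $s=2$ these environments are quality dominant. With exactly equal costs, informative voting would therefore have performance converging to 1 [Han et al., 2026, Theorem 1].

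The key step is to show that one agent's signals confound "some project is good" with "no project is good". Call the levels $0,\dots,s-1$ *low* and the levels $s,\dots,2s-1$ *high*.

**Lemma 5.** *Consider $N$ alternatives with information structure $\mathbf Q$ as in Theorem 2, and quality vectors in $\{0,\dots,2s-1\}^N$. For sufficiently large $N$, the following pairs are confounded.*

*(a) The set $\mathcal M$ of vectors with exactly two high entries, and the set $\mathcal M'$ of vectors with none.*

*(b) If $s=2$: the set $\mathcal M$ of vectors with at least two high entries and at most two entries equal to 3, and $\mathcal M'=\{(1,\dots,1)\}$.*

*Proof sketch of Theorem 2.* We add alternatives $a,b_1,\dots,b_k$ and some fillers, with $k>|\mathcal M'|$. The costs are such that $a$ must precede every $b_t$ on $\mathcal M$, but may precede at most one $b_t$ on $\mathcal M'$. By Lemma 4, each comparison that $a$ wins on $\mathcal M$ is also won at some vector of $\mathcal M'$. Two of them are won at the same vector, a contradiction. Appendix C has the full proofs of the lemma and the theorem. □

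### 5.2 Four Alternatives: Failure for All Eight Rules

**Theorem 3.** *There is a quality dominant environment with four alternatives, binary signals, four levels and utility $v^C$ that defeats PAV, MES and every rule in $\mathcal R$.*

*Proof.* **Construction.** Let $c_0=B=\sqrt{30}$ and $c_1=c_2=c_3=1$. We only use that $B$ is irrational and lies between 5 and 6. All alternatives have $(q^0,q^1,q^2,q^3)=(0.25,0.45,0.5,0.75)$. Fix $L_0=1$. Let $\mathcal M$ consist of the vectors in which $(L_1,L_2,L_3)$ is a permutation of a row of Table 1, and let $\mathbf L^*=(1,2,2,2)$. The unique optimum is $\{0\}$ on $\mathcal M$, and $\{1,2,3\}$ at $\mathbf L^*$.

| $(L_1,L_2,L_3)$ | Weight | $z_1+z_2+z_3$ | $z_1z_2+z_1z_3+z_2z_3$ | $z_1z_2z_3$ |
|---|---|---|---|---|
| $(3,1,1)$ | $25/32$ | $3$ | $-9$ | $5$ |
| $(2,0,0)$ | $6/32$ | $-10$ | $25$ | $0$ |
| $(0,0,0)$ | $1/32$ | $-15$ | $75$ | $-125$ |

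*Table 1: The mixture for Theorem 3, where $z_j=20(q^{L_j}-\frac12)$.*

Draw a row with the given weights and permute it uniformly. The last three columns have weighted sum zero. By symmetry, $\mathbb E\prod_{j\in T}(S_j-\frac12)=0$ for every nonempty $T\subseteq\{1,2,3\}$. The three signals are thus independent fair bits, as they are at $\mathbf L^*$. So $\mathcal M$ and $\{\mathbf L^*\}$ are confounded.

**The rules.** Under each rule, electing $\{0\}$ is a finite intersection of linear events.

- AV and Greedy Cover elect $\{0\}$ exactly when 0 is first in the AV order.
- AV/cost, Phragmén and MES+Phragmén do so exactly when 0 is first in the AV/cost order. MES additionally needs $n_0=n$.
- PAV does so exactly when $\{0\}$ wins its score comparison with every other feasible set.
- MES+AV does so exactly when 0 is first in the AV order and $n_j<n/B$ for $j=1,2,3$.

To check the last case, note that $n_j=n/B$ is impossible. If $n_j>n/B$ for some $j\ge1$, then $j$ is affordable at an individual payment below $B/n$, so MES starts with a small alternative. Otherwise, either $n_0=n$ and MES buys 0, or MES buys nothing and AV decides.

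Along a revealing sequence, each of these linear events has probability converging to 1 on $\mathcal M$. By Lemma 4, the same holds at $\mathbf L^*$. The rule then elects $\{0\}$ at $\mathbf L^*$ with probability converging to 1, a contradiction. ∎

### 5.3 Two Levels: Failure for PAV and MES

**Theorem 4.** *For each of PAV and MES, and for either utility function, there is a quality dominant environment with binary signals and two levels that defeats the rule.*

*Proof sketch.* MES needs unanimity to buy an alternative that costs the whole budget, and near-certain unanimity cannot respond to noisy signals. For PAV, we give costs under which two feasible sets are at a disadvantage against a family of other sets, and weak signals cannot offset it. The full proof is in Appendix D. □

## 6 Approximation for Any Number of Levels

When exact revelation fails, the expected loss can still be bounded independently of the costs. The next guarantee averages over the prior, so it is not a bound on $\mathcal P$.

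**Theorem 5.** *In every environment and for every $r\in\mathcal R$, there are pure BNEs and symmetric BNEs whose ex-ante expected utility is at least $\frac14\mathbb E[\mathrm{OPT}(\mathbf L)]-o(1)$ as $n\to\infty$.*

*Proof sketch.* By Lemma 2, the agents can implement any policy that scans, in a fixed order, the alternatives whose qualities reach fixed thresholds. We analyze such policies by the standard ex-ante relaxation for sequential posted prices [Chawla et al., 2010; Yan, 2011]. The full proof is in Appendix E. □

## 7 Future Work

Our positive results show that good equilibria exist, but not that agents will find them. The strategy in Theorem 1 uses exact knowledge of the information structure, and its margins can be exponentially small in $m$. It would be useful to know what polynomially many agents can achieve. For $s\ge3$, we have proved that $2s-1$ is tight only for AV and AV/cost with cost-proportional utility. The best constant in Theorem 5 is also open.

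## A Proofs of Lemmas 1–3

*Proof of Lemma 1.* Let $U$ be the common ex-ante utility. It is affine in each agent's strategy, so some pure profile maximizes it over all profiles. No agent gains by deviating from this profile.

By compactness, some $\sigma^*$ maximizes $U(\sigma^*,\dots,\sigma^*)$. Let all agents play $(1-t)\sigma^*+t\tau$ for a strategy $\tau$. By anonymity, the derivative of $U$ at $t=0$ is $n$ times one agent's gain from switching to $\tau$. This gain is therefore at most zero.

Every signal vector has positive probability, so both profiles are also optimal signal by signal. ∎

*Proof of Lemma 2.* Let $\omega_j=1$ for AV, Greedy Cover and MES+AV, and $\omega_j=c_j$ for the other three rules. Choose $M>\max_{j,\mathbf S}|F_j(\mathbf S)|$. An agent submits $\{j\}$ with probability $\kappa\,\omega_j(M+F_j(\mathbf S))$, and the empty ballot with the remaining probability. Here $\kappa>0$ is so small that a nonempty ballot always has probability less than $\min_jc_j/B$.

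By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$, the numbers $n_j/\omega_j$ respect all strict inequalities among the $\bar F_j(\mathbf L)$, and $0<n_j<nc_j/B$ for all $j$. On this event MES can afford nothing. Distinct alternatives have disjoint sets of approvers, so Greedy Cover agrees with AV, and Phragmén agrees with AV/cost. Each rule thus scans by decreasing $n_j/\omega_j$. ∎

*Proof of Lemma 3.* Let $p=\lfloor(K-1)/2\rfloor$. Since $K\le2s-1$, both $p+1$ and $K-p$ are at most $s$. Write $\Delta(\ell_1,\dots,\ell_d)$ for the determinant formed by rows $\ell_1,\dots,\ell_d$ and the first $d$ columns. It is positive whenever $\ell_1<\dots<\ell_d$.

Hence there are unique functions $g$, supported on the first $K-p$ signals, and $h_0$, supported on the first $p+1$ signals, with
$$\bar g(\ell)=e^{-\beta(u(\ell)-u(p))}\ \ (\ell\ge p),\qquad \bar h_0(\ell)=e^{-\beta(u(p)-u(\ell))}\ \ (\ell\le p).$$
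The prescribed values equal 1 at $p$, and the others converge to 0 as $\beta\to\infty$. By Cramer's rule,
$$\bar g(\ell)\to\frac{\Delta(\ell,p+1,\dots,K-1)}{\Delta(p,p+1,\dots,K-1)}>0\quad(\ell\le p),$$
$$\bar h_0(\ell)\to\frac{\Delta(0,\dots,p-1,\ell)}{\Delta(0,\dots,p-1,p)}>0\quad(\ell\ge p).$$
So $\bar g$ is positive at every level for large $\beta$. Put $h=e^{\beta u(p)}h_0$. Then $e^{-\beta u(\ell)}\bar h(\ell)/\bar g(\ell)$ equals $1/\bar g(\ell)$ for $\ell\le p$, and $\bar h_0(\ell)$ for $\ell\ge p$. Each of these has a finite positive limit, which gives $C$. ∎

## B Proof of Lemma 4

Let $X_i=\psi(A_i)$. Given $\mathbf L$, these variables are independent. Let $\mu_{\mathbf L}$ and $V_{\mathbf L}$ be the mean and variance of their sum.

All signal probabilities are positive, so there is a $\rho\ge1$ with $\mathbf Q^{\mathbf L}\le\rho\,\mathbf Q^{\mathbf L'}$ pointwise for all $\mathbf L,\mathbf L'$. The laws of each $X_i$ satisfy the same inequality. Since $\operatorname{Var}X=\min_t\mathbb E(X-t)^2$, we get $V_{\mathbf L}\le\rho V_{\mathbf L'}$.

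Fix $\mathbf L^0\in\mathcal M$ and write $V=V_{\mathbf L^0}$. It suffices to prove the conclusion along a further subsequence of any given subsequence. We may therefore assume one of two cases.

**Case 1: $V\to\infty$.** The summands are uniformly bounded, so the central limit theorem applies at every $\mathbf L$. Hence $\Pr[E\mid\mathbf L]$ differs by $o(1)$ from the standard normal distribution function at $\mu_{\mathbf L}/\sqrt{V_{\mathbf L}}$. The hypothesis gives $\min_{\mathcal M}\mu_{\mathbf L}/\sqrt V\to+\infty$. The mean $\mu_{\mathbf L}$ is linear in $\mathbf Q^{\mathbf L}$, so confounding gives $\max_{\mathcal M'}\mu_{\mathbf L}\ge\min_{\mathcal M}\mu_{\mathbf L}$. The conclusion follows.

**Case 2: $V$ is bounded.** Let $d>0$ be a lower bound on the distance between distinct values of $\psi$. Let $x_i$ be a value of $\psi$ nearest to $\mathbb E[X_i\mid\mathbf L^0]$, and let $p_i=\Pr[X_i\ne x_i\mid\mathbf L^0]$. Every other value is at least $d/2$ away from this mean, so $\sum_ip_i\le4V/d^2$.

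Fix any $\mathbf L$. Let $P_i$ and $P_i'$ be the laws of $X_i$ at $\mathbf L^0$ and at $\mathbf L$. They have the same support, and $|P_i'-P_i|\le\rho P_i$. Hence
$$\sum_x\frac{(P_i'(x)-P_i(x))^2}{P_i(x)}\le\rho\sum_x|P_i'(x)-P_i(x)|\le2\rho\sum_{x\ne x_i}|P_i'(x)-P_i(x)|\le2\rho^2p_i .$$
At $\mathbf L^0$, the likelihood ratio of $(X_1,\dots,X_n)$ thus has second moment at most $\prod_i(1+2\rho^2p_i)\le e^{8\rho^2V/d^2}$. By Cauchy–Schwarz,
$$\Pr[\neg E\mid\mathbf L]^2\le e^{8\rho^2V/d^2}\Pr[\neg E\mid\mathbf L^0]\to0.\qquad∎$$

## C Proofs of Lemma 5 and Theorem 2

*Proof of Lemma 5.* In both parts it suffices to find an identity with nonnegative coefficients. Comparing total masses then shows that the combinations are convex.

**Part (a).** The low rows of $\mathbf Q$ form a basis of $\mathbb R^s$. For each high level $t$, write
$$\mathbf Q^t=\frac1s\sum_{\ell\text{ low}}\varphi_t(\ell)\,\mathbf Q^\ell.$$
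The high rows also form a basis, so the vectors $\varphi_t$ span $\mathbb R^s$. By compactness, there is a $\delta>0$ with $\sum_t\langle\varphi_t,\pi\rangle^2\ge\delta$ for every probability vector $\pi$ on the low levels.

Choose a uniform high level $t$ and two distinct uniform positions. Give both positions quality $t$, and give the others independent uniform low qualities. This is a mixture over $\mathcal M$. Expanding in the low basis, its signal distribution is $\sum_{\mathbf L\in\mathcal M'}w(\mathbf L)\mathbf Q^{\mathbf L}$, where
$$w(\mathbf L)=\frac{1}{s^{N+1}N(N-1)}\sum_t\sum_{j\ne j'}\varphi_t(L_j)\varphi_t(L_{j'}).$$
Let $\pi$ be the empirical distribution of the entries of $\mathbf L$. The double sum equals
$$N^2\sum_t\langle\varphi_t,\pi\rangle^2-\sum_t\sum_j\varphi_t(L_j)^2\ \ge\ \delta N^2-O(N),$$
uniformly in $\mathbf L$. So all weights are positive for large $N$.

**Part (b).** Since $q^0<q^1<q^2$, we can write $\mathbf Q^1=e_0+e_1$, where $e_0$ and $e_1$ are positive multiples of $\mathbf Q^0$ and $\mathbf Q^2$. Since $q^3>q^2$, some positive multiple of $\mathbf Q^3$ has the form $z=\theta e_1-e_0$ with $\theta>0$.

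Let $T_d$ be the sum of all $N$-fold tensor products with $d$ factors $e_1$ and all other factors $e_0$. Let $Z_d$ be the sum of those with two factors $z$, $d$ factors $e_1$, and all other factors $e_0$. Then $Z_0,Z_1,T_2,\dots,T_N$ are nonnegative combinations of the $\mathbf Q^{\mathbf L}$ with $\mathbf L\in\mathcal M$. Expanding the two factors $z$ gives
$$Z_d=\binom{N-d}2T_d-\theta(d+1)(N-d-1)\,T_{d+1}+\theta^2\binom{d+2}2T_{d+2}.$$
Use this identity with $d=0$ and then $d=1$ to eliminate $T_0$ and $T_1$ from $(\mathbf Q^1)^{\otimes N}=\sum_{d=0}^NT_d$. The coefficients of $Z_0$ and $Z_1$ are positive, those of $T_2$ and $T_3$ become $1+O(1/N)$, and the others remain 1. All are positive for large $N$. ∎

*Proof of Theorem 2.* Take $N,\mathcal M,\mathcal M'$ from Lemma 5, using part (b) if $s=2$ and part (a) otherwise. Let $k=|\mathcal M'|+2$, so that $k=3$ when $s=2$.

**Construction.** The budget is $B=k$, and the alternatives are those of Table 2. The priors are arbitrary. We only consider quality vectors of the form shown.

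| Alternatives | Cost | Quality |
|---|---|---|
| $a$ | $1+(k+3)\eta$ | $s+1$ |
| fillers $f_1,\dots,f_{k-3}$ | $1+\eta$ | $s$ |
| $b_1,\dots,b_k$ | $1$ | $s$ |
| $x_1,\dots,x_N$ | $1-k\eta$ | a vector in $\mathcal M\cup\mathcal M'$ |

*Table 2: The environment for Theorem 2.*

Choose $\eta>0$ so small that:

- the costs are positive and $\alpha$-bounded;
- any $k-1$ alternatives fit in the budget, and no $k+1$ do;
- $|v^C-v^N|<\frac12$ on all feasible sets.

Since $v^N$ takes integer values, every $v^C$-optimal set is $v^N$-optimal. A set $W$ of size $k$, containing $\#f$ fillers and $\#x$ of the $x_j$, is feasible exactly when
$$(k+3)\mathbf 1[a\in W]+\#f\le k\cdot\#x. \tag{1}$$
In particular, $a\in W$ forces $\#x\ge2$, and $\#x=0$ forces $W=\{b_1,\dots,b_k\}$.

**On $\mathcal M'$, the only optimal set is $\{b_1,\dots,b_k\}$.** This set has normal utility $ks$. By (1), any other feasible set of size $k$ has normal utility at most $ks+\mathbf 1[a\in W]-\#x\le ks-1$. A smaller set has normal utility at most $(k-1)s+1\le ks-1$.

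**On $\mathcal M$, every optimal set contains $a$ and no $b_t$.** Take $a$, all fillers, and two of the $x_j$ of highest quality. This set has size $k$ and is feasible by (1). Its members have quality at least $s$, and all other alternatives have quality at most $s$.

Hence every $v^N$-optimal set has $k$ members, all of quality at least $s$, and contains every alternative of quality above $s$. It contains $a$, and by (1) two high $x_j$. If $k=3$, there is no room for any $b_t$. If $k>3$, then the utility is $v^C$ and exactly two $x_j$ are high. The other $k-3$ members are then fillers or $b_t$, and $v^C$ strictly prefers the fillers because they cost more.

**The order of the scan.** Suppose that a scan selects $a$ but not $b_t$. Then $a$ precedes $b_t$, since otherwise the cheaper $b_t$ would have fit at its turn. So along a revealing sequence, the linear event $E_t$ that $a$ precedes $b_t$ has probability converging to 1 on $\mathcal M$.

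Fix a profile far enough along the sequence. By Lemma 4, for each $t$ there is an $\mathbf L\in\mathcal M'$ with $\Pr[E_t\mid\mathbf L]\ge0.9$. Since $k>|\mathcal M'|$, two indices share the same $\mathbf L$. At this vector, $a$ precedes two of the $b_t$ with probability at least $0.8$.

In that event the outcome is not $\{b_1,\dots,b_k\}$. If it were, at most $k-2$ alternatives would have been selected before the turn of $a$, and $a$ would have fit. So the sequence is not revealing. ∎

## D Proof of Theorem 4

In both constructions, every alternative has $q^0=0.495$ and $q^1=0.5$. Suppose that a revealing sequence exists.

**MES.** Take two alternatives of cost 1 and $B=1$. An alternative can be bought only if all agents approve it. At $(1,0)$, alternative 1 is therefore unanimous with probability converging to 1. By independence, the expected number of agents who do not approve it converges to 0. Likelihood ratios of ballots are bounded, so the same holds at $(0,1)$.

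The same argument applies to alternative 2. With probability converging to 1, both alternatives are thus unanimous at both vectors, and tie-breaking selects the same one. This is a contradiction.

**PAV.** Let $U$ consist of two alternatives of cost 4, let $V$ consist of three alternatives of cost 3, and let $B=10$. Let $\mathbf L$ and $\mathbf L'$ be the indicator vectors of $U$ and $V$. For either utility, the unique optimum is $U$ at $\mathbf L$ and $V$ at $\mathbf L'$.

The six sets with one member of $U$ and two members of $V$ are feasible. Let $h(A)$ be the average of $H(|A\cap W|)$ over these sets, and put
$$x(A)=H(|A\cap U|)-h(A),\qquad y(A)=H(|A\cap V|)-h(A).$$

| Approvals | 0 in $V$ | 1 in $V$ | 2 in $V$ | 3 in $V$ |
|---|---|---|---|---|
| 0 in $U$ | $(0,0)$ | $(-12,6)$ | $(-21,6)$ | $(-27,6)$ |
| 1 in $U$ | $(9,-9)$ | $(0,0)$ | $(-7,2)$ | $(-12,3)$ |
| 2 in $U$ | $(9,-18)$ | $(3,-6)$ | $(-2,-2)$ | $(-6,0)$ |

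*Table 3: The values of $(18x,18y)$.*

Every entry of Table 3 satisfies $2x+3y\le-\frac13(|x|+|y|)$. Let $X=\sum_ix(A_i)$ and $Y=\sum_iy(A_i)$, and let $\nu$ be the expectation of $\sum_i(|x(A_i)|+|y(A_i)|)$ at $\mathbf L$. The ratio $\mathbf Q^{\mathbf L'}/\mathbf Q^{\mathbf L}$ lies between $0.99^5$ and $0.99^{-5}$, and so within $\frac1{18}$ of 1. Therefore
$$2\,\mathbb E[X\mid\mathbf L]+3\,\mathbb E[Y\mid\mathbf L']\le-\frac\nu3+\frac{3\nu}{18}=-\frac\nu6. \tag{2}$$

PAV elects $U$ only if $X\ge0$, and $V$ only if $Y\ge0$. So $\Pr[X\ge0\mid\mathbf L]$ and $\Pr[Y\ge0\mid\mathbf L']$ converge to 1. Both variances are $O(\nu)$. By the one-sided Chebyshev inequality, both expectations in (2) are at least $-o(1)\sqrt\nu$. Hence $\nu\to0$.

The nonzero values of $|x|+|y|$ are bounded away from zero. So $X=Y=0$ with probability converging to 1, at both $\mathbf L$ and $\mathbf L'$. In that event $U$ and $V$ have equal scores, and the one that is later in the tie-breaking order is not elected. This is a contradiction. ∎

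## E Proof of Theorem 5

A *threshold policy* consists of an order on $\mathcal A$ and thresholds $\tau_j\in\{0,\dots,K\}$. It calls $j$ *active* if $L_j\ge\tau_j$, and greedily scans the active alternatives.

**Implementing a policy.** The $2\times2$ minors of $\mathbf Q_j$ are positive, so the probability of the signal $s-1$ strictly increases with $L_j$. Choose $t_j$ so that this probability is above $t_j$ when $j$ is active, and below $t_j$ otherwise. Number the alternatives in the order of the policy, and put
$$F_j(\mathbf S)=\Lambda^{-j}\bigl(\mathbf 1[S_j=s-1]-t_j\bigr).$$
For large $\Lambda$, the means $\bar F_j$ rank the active alternatives first, in the prescribed order. Under the strategy of Lemma 2, the outcome thus contains the policy's selection with probability converging to 1.

By Lemma 1, it suffices to find a policy with expected utility at least $\frac14\mathbb E[\mathrm{OPT}]$. By averaging, we may use random thresholds.

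**Choosing thresholds.** Fix an optimal set $W^*(\mathbf L)$ for each $\mathbf L$, and let $p_j=\Pr[j\in W^*]$. Alternatives with $p_j=0$ are never active. For the others, choose independent random thresholds so that $j$ is active on the top $p_j$-quantile of $L_j$. Put $R_j=\mathbb E[v_j(L_j)\mathbf 1[j\text{ active}]]$. Among events of probability $p_j$, the top quantile maximizes this expectation. Hence $\sum_jR_j\ge\mathbb E[\mathrm{OPT}]$.

**Two classes.** Let $J_1=\{j:c_j>B/2\}$, with weights $w_j=1$. Let $J_2$ contain the other alternatives, with weights $w_j=2c_j/B\le1$. Since $W^*$ is feasible, $\sum_{j\in J_d}w_jp_j\le d$ for $d=1,2$.

Policy $d$ deactivates everything outside $J_d$, and orders $J_d$ by decreasing $R_j/(w_jp_j)$. It refuses an active alternative only after selecting weight at least 1. Consider a prefix of the order, with activity indicators $I_j$ and $\mu=\sum w_jp_j\le d$. The expected weight selected from this prefix is at least
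$$\mathbb E\min\Bigl\{1,\sum w_jI_j\Bigr\}\ge1-\prod(1-w_jp_j)\ge1-e^{-\mu}\ge\gamma_d\,\mu,\qquad\gamma_d=\frac{1-e^{-d}}d .$$

Whether $j$ fits at its turn is independent of $L_j$ and $\tau_j$. So the expected utility from $j$ is $R_j/(w_jp_j)$ times its expected selected weight. Summation by parts now shows that policy $d$ obtains at least $\gamma_d\sum_{j\in J_d}R_j$.

The better of the two policies obtains at least $\sum_jR_j/(\gamma_1^{-1}+\gamma_2^{-1})$. Since $\gamma_1^{-1}+\gamma_2^{-1}<1.59+2.32<4$, the theorem follows. ∎
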